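# Dimension-free transfer bounds characterize linear feature learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a family of learning algorithms on a Hilbert space invariant if it is closed under rotations of the inputs. We determine which invariant families admit dimension-free transfer bounds. A dimension-dependent bound can be made dimension free if and only if the loss of every member is approximately determined by the Gramian, the outputs and boundedly many linear features, and is stable in these features in a hyperbolic sense. Nothing else is assumed, not even continuity. For a fixed sample size per task, both implications come with polynomial bounds. The rate $n^{-1/2}$ forces a Hilbert–Schmidt feature map, and for Lipschitz losses every dimension-free bound extends to dependent or adversarial tasks.

## 1 Introduction

A firm builds predictors for its clients. It keeps a catalogue of learning algorithms, and it wants to infer from the records of past clients how well each algorithm will serve the next one. The inputs have very many coordinates, so the number of records needed should not depend on their dimension.

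Maurer [18] gave such a guarantee for catalogues of a special form: a stable kernel algorithm composed with a variable linear feature map. The firm may wonder what it loses by this form. Could a catalogue of nonlinear representations, learned optimizers or attention mechanisms enjoy a dimension-free guarantee, and still achieve something that linear features cannot? We show that it cannot, provided that it favours no direction of the input space.

To state this, let $H$ be an infinite-dimensional real Hilbert space. A *task* $\mu$ is a distribution of pairs $(x,y)$ with $\|x\|\le 1$ and $y\in[0,1]$. An *environment* $\rho$ is a distribution of tasks [5]. A client draws $\mu\sim\rho$ and supplies a data set $(\mathbf x,\mathbf y)\sim\mu^m$, with $m$ fixed.

An *algorithm* $a$ is any rule, possibly randomized, that makes a prediction from $m-1$ training pairs and a test input. The loss function is arbitrary with values in $[0,1]$. Let $f_a(\mathbf x,\mathbf y)$ be the expected loss of $a$ on the last pair after training on the others, averaged over all orderings of the data set. The transfer risk is

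$$R_\rho(a)=\mathbb E_{\mu\sim\rho}\,\mathbb E_{(\mathbf x,\mathbf y)\sim\mu^m}\,f_a(\mathbf x,\mathbf y).$$

For a family $\mathcal A$ of algorithms, the best possible transfer bound after $n$ clients is

$$\Delta_n=\inf_{\hat R}\ \sup_\rho\ \mathbb E\,\sup_{a\in\mathcal A}\big|R_\rho(a)-\hat R(a)\big|,$$

where $\hat R$ ranges over all estimators based on the $n$ data sets.

We call $\mathcal A$ *invariant* if it is closed under pre-processing the inputs by an orthogonal operator. Families defined by Schatten norm constraints on a first linear layer are invariant, whatever follows that layer. Some such assumption is needed, since $\Delta_n\to0$ for every finite family.

**Theorem 1.** *Let $\mathcal A$ be invariant and $n\ge1$. For every $a\in\mathcal A$ there are an orthogonal projection $P$ of rank at most $680\,m^4n^3$ and an algorithm $a'$, which reads its inputs only through the inner products $\langle x_i,x_j\rangle$ and the features $Px_i$, such that for every environment $\rho$*

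$$|R_\rho(a)-R_\rho(a')|\le C_m\left(\Delta_n+n^{-1/2}\right).$$

*The constant $C_m$ depends only on $m$.*

The projection depends neither on the data nor on the environment. The inner products have to be admitted, because a single kernel algorithm is already an invariant family.

Theorem 1 is part of an equivalence. An invariant family has $\Delta_n\to0$ exactly when three conditions hold.

1. It has a transfer bound in each fixed finite dimension, with arbitrary dependence on that dimension. This is what counting parameters provides [5].
2. To any accuracy, the loss of each member is determined by the Gramian, the outputs and a bounded number of linear features.
3. The loss depends stably on these features. The relevant distance is hyperbolic: it grows as the inputs approach the feature subspace.

This equivalence is Theorem 2, our main result. Conditions 2 and 3 are the necessary and sufficient forms of the two hypotheses of [18], compactness of the feature map and kernel stability.

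Section 2 states Theorem 2 and two further results. Section 3 collects tools, the main one being a dimension reduction theorem. Section 4 proves Theorems 2 and 1. Section 5 treats regularized least squares regression and proves the remaining results. Section 6 discusses the literature, and an appendix lists the notation.

## 2 Overview

To avoid questions of measurability, all tasks and environments have finite support. A *rotation* is an orthogonal operator on $H$, and a *contraction* is a linear operator of norm at most $1$. Projections are orthogonal. The letter $C$ denotes absolute constants.

### 2.1 Data sets and invariant classes

We regard $\mathbf x$ as the operator $\mathbb R^m\to H$ with columns $x_1,\dots,x_m$. Its Gramian is $G=\mathbf x^*\mathbf x$, and $\mathbf x=VG^{1/2}$ for some isometry $V:\mathbb R^m\to H$. The pair $\theta=(G,\mathbf y)$ is what a kernel algorithm sees, and $V$ is the position of the data in $H$.

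Let $\Theta$ be the set of pairs $\theta$. Let $\mathcal V$ and $\mathcal C$ be the sets of isometries and of contractions $\mathbb R^m\to H$. We write $f(\theta,V)$ for $f(VG^{1/2},\mathbf y)$. If $G$ is singular, several $V$ describe the same data set, which does no harm.

Throughout, $\mathcal F$ is a class of $[0,1]$-valued functions of data sets. It is *invariant* if $f(\cdot,U\cdot)\in\mathcal F$ for every $f\in\mathcal F$ and every rotation $U$. Its worst-case Rademacher average is

$$r_n=r_n(\mathcal F)=\sup_{s_1,\dots,s_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{l=1}^n\sigma_lf(s_l),$$

where the $\sigma_l$ are independent uniform signs. We write $r_n^{(p)}$ when all inputs are confined to one subspace of dimension $p$.

For $\mathcal F=\{f_a:a\in\mathcal A\}$ we have $\Delta_n\to0$ if and only if $r_n\to0$ (Proposition 1). The functions may equally be training errors or minimal objective values, as in [18]. For $m=1$ they may be ordinary predictors.

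### 2.2 Stability and factorization

For a projection $P$, the features of a data set are $P\mathbf x=ZG^{1/2}$, with the contraction $Z=PV$. We measure perturbations of the features as follows.

**Definition 1.** *Let $Z,Z'$ be contractions between the same Hilbert spaces. Then $Z'$ is **$\eta$-close** to $Z$ if for all $u,v$*

$$\langle u,(Z'-Z)v\rangle^2\le\eta^2\left(\|u\|^2-\|Z^*u\|^2\right)\left(\|v\|^2-\|Zv\|^2\right).\tag{1}$$

*A function $\phi:\Theta\times\mathcal C\to[0,1]$ is **$(\eta,\epsilon)$-stable** if $|\phi(\theta,Z')-\phi(\theta,Z)|\le\epsilon$ whenever $Z'$ is $\eta$-close to $Z$.*

While $\|Z\|$ stays away from $1$, condition (1) is closeness in operator norm, up to a constant. As the inputs approach the range of $P$, the admitted perturbations shrink. For $m=1$, (1) says that $Z'-Z$ has length at most $\eta$ in the Klein metric of hyperbolic space at $Z$. No regularity in $\theta$ is required.

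**Definition 2.** *$\mathcal F$ has a **$(d,\eta,\epsilon)$-factorization** if for every $f\in\mathcal F$ there are a projection $P$ of rank at most $d$ and an $(\eta,\epsilon)$-stable $\phi$ with*

$$|f(\theta,V)-\phi(\theta,PV)|\le\epsilon\qquad\text{for all }\theta\in\Theta,\ V\in\mathcal V.$$

### 2.3 The characterization

**Theorem 2.** *Let $\mathcal F$ be invariant and $\epsilon,\eta\in(0,1]$.*

*(i) If $r_n\le\epsilon$ for some $n$, then $\mathcal F$ has a $\big(d,\tfrac1{2\sqrt n},28\epsilon\big)$-factorization with $d=\lfloor680\,m^4n^2/\epsilon^2\rfloor$.*

*(ii) If $\mathcal F$ has a $(d,\eta,\epsilon)$-factorization, then for every $n$*

$$r_n\le r_n^{(p)}+5\epsilon,\qquad p=m+\left\lfloor\frac{16m^2d}{\epsilon^2}+\frac{81md}{\epsilon\eta^2}\right\rfloor.$$

*Consequently $r_n\to0$ if and only if $r_n^{(p)}\to0$ for every $p$ and, for every $\epsilon>0$, $\mathcal F$ has a $(d,\eta,\epsilon)$-factorization for some $d$ and some $\eta>0$.*

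The three conditions of the introduction are independent. For $m=1$, the class of all functions of $\|x\|$ violates only the first. The functions $\|Px\|^2$ with $P$ of arbitrary rank violate only the second. Indicators of half-spaces violate only the third.

### 2.4 The rate $n^{-1/2}$

In [18], the rate $r_n=O(n^{-1/2})$ is derived from a Hilbert–Schmidt condition. A condition of this type is also necessary, once a little high-dimensional noise is added to the inputs. For $\tau\in(0,1)$ put

$$f_\tau(\theta,V)=\lim f\left(\theta,\sqrt{1-\tau}\,V+\sqrt\tau\,\iota\right).$$

Here the range of $\iota\in\mathcal V$ is orthogonal to a finite-dimensional subspace $F\supseteq\operatorname{ran}V$, and the limit is taken along the directed set of these subspaces.

**Theorem 3.** *Let $\mathcal F$ be invariant, with $r_n\le\Lambda/\sqrt n$ for all $n$. For every $f\in\mathcal F$ and $\tau\in(0,1)$ the limit $f_\tau$ exists, and there is an operator $T$ on $H$ of Hilbert–Schmidt norm $\|T\|_2\le8\Lambda/\tau$ such that*

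$$|f_\tau(\theta,V)-f_\tau(\theta,V')|\le\|T(V-V')\|_2\qquad\text{for all }\theta,V,V'.$$

So for each $\theta$, $f_\tau$ is exactly a Lipschitz function of the features $TV$. The noise cannot be omitted, as indicators of single points show.

The linear dependence on $\Lambda$ is optimal. The functions $\|Px\|^2$ with $\operatorname{rank}P=d$ have $\Lambda=\sqrt d$. Comparing a unit vector in $\operatorname{ran}P$ with a weakly null sequence gives $\|T\|_2\ge(1-\tau)\sqrt d$.

### 2.5 Doing without an environment

The sequential Rademacher average $\tilde r_N$ is defined like $r_N$, except that $s_t$ may depend on $\sigma_1,\dots,\sigma_{t-1}$. By [22], every random sequence of data sets, however dependent, satisfies

$$\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{t=1}^N\Big(\mathbb E[f(s_t)\mid s_1,\dots,s_{t-1}]-f(s_t)\Big)\le2\tilde r_N.$$

For general classes, $r_n\to0$ does not imply $\tilde r_N\to0$. For invariant Lipschitz classes it does.

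**Theorem 4.** *Let $\mathcal F$ be invariant with $r_n\le\epsilon\le1$, where $\epsilon>0$. Suppose that for some $L\ge1$ every $f\in\mathcal F$ satisfies $|f(\mathbf x,\mathbf y)-f(\mathbf x',\mathbf y')|\le L(\|\mathbf x-\mathbf x'\|+\|\mathbf y-\mathbf y'\|)$. Then for every $N$*

$$\tilde r_N\le39\epsilon+\left(\frac{2nm}{\epsilon}\right)^C\frac{\ln(2LN)}{\sqrt N}.$$

The Lipschitz constant enters only through its logarithm. It cannot be removed: the invariant class of thresholds $1\{\|x_1\|\le c\}$ has $r_n=O(n^{-1/2})$ and $\tilde r_N=1/2$.

### 2.6 Proof strategy

In infinite dimensions, rotations can imitate any contraction by moving part of the data into unused directions. So the class can be enlarged by all contractive pre-processors while $r_n$ at most doubles. A shattering argument then gives stability.

The enlarged class contains pre-processing by the projection onto the span of a sample. This leaves $f$ unchanged on the sample, and therefore nearly unchanged on average. The minimax theorem turns this into a *random* projection which nearly preserves $f$ at each point of a given finite set.

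The main difficulty is to replace the random projection by a single one, with errors that are small in the sense of (1). Truncating the spectrum of its expectation controls only Euclidean errors. Theorem 5 below controls the hyperbolic ones. Since (1) is symmetric under adjoints, the same theorem, with data and features exchanged, proves part (ii).

## 3 Notation, definitions and auxiliary results

### 3.1 Operators

We write $\|\cdot\|$ for vector and operator norms and $P_F$ for the projection onto $F$. Three facts will be used repeatedly.

**(O1)** An isometry from a finite-dimensional subspace of $H$ into $H$ extends to a rotation. Thus two finite families of vectors with the same inner products are related by a rotation.

**(O2)** Let $A$ be a contraction from a finite-dimensional space $X$ into a finite-dimensional $F\subseteq H$. An *$F$-dilation* of $A$ is an isometry $J:X\to H$ with $P_FJ=A$. The $F$-dilations are exactly the maps $A+\iota(I-A^*A)^{1/2}$ with $\iota:X\to F^\perp$ an isometry. If $F\subseteq F'$, every $F'$-dilation is an $F$-dilation.

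**(O3)** Condition (1) is equivalent to

$$Z'-Z=(I-ZZ^*)^{1/2}K(I-Z^*Z)^{1/2}\quad\text{for some }K\text{ with }\|K\|\le\eta.$$

It is preserved by taking adjoints, and by multiplying $Z$ and $Z'$ on the left by the same contraction. The last two assertions follow directly from (1).

**Lemma 1.** *Let $P,Q$ be projections, let $B$ be an isometry from a finite-dimensional space into $H$, and put $Y=\operatorname{ran}(PB)$. Suppose that*

$$|\langle e,w\rangle|\le\eta\,\operatorname{dist}(e,Y)\,\|w\|\qquad\text{for all }e\in\operatorname{ran}Q,\ w\in\operatorname{ran}((I-P)B).$$

*Then $QB$ is $\eta$-close to $QPB$.*

*Proof.* Put $Z=QPB$, $e=Qu$ and $w=(I-P)Bv$, so that $\langle u,(QB-Z)v\rangle=\langle e,w\rangle$. Since $\|Z^*u\|=\|(PB)^*e\|\le\|P_Ye\|$, we have $\operatorname{dist}(e,Y)^2\le\|u\|^2-\|Z^*u\|^2$. Also $\|w\|^2=\|v\|^2-\|PBv\|^2\le\|v\|^2-\|Zv\|^2$. ∎

### 3.2 Rademacher averages

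Let $\mathcal G$ be any class of bounded functions. Suppose that there are points $s_1,\dots,s_n$ on which $\mathcal G$ realizes every choice of values $g(s_l)\in\{\alpha_l,\alpha_l'\}$. Choosing the value according to $\sigma_l$ gives

$$\frac1n\sum_l|\alpha_l-\alpha_l'|\le2r_n(\mathcal G).\tag{2}$$

Next let $h$ be a fixed function and let $s,s_1,\dots,s_n$ be independent and identically distributed. Symmetrization and the contraction principle [15, 25] give

$$\mathbb E\sup_{g\in\mathcal G}\Big(\mathbb E_s|g(s)-h(s)|-\frac1n\sum_l|g(s_l)-h(s_l)|\Big)\le2r_n(\mathcal G).\tag{3}$$

**Proposition 1.** *For $\mathcal F=\{f_a:a\in\mathcal A\}$,*

$$\Delta_n\le4r_n+n^{-1/2}\qquad\text{and}\qquad r_n\le8(2e)^m\left(\Delta_n+n^{-1/2}\right).$$

*The same holds if all inputs are confined to a subspace.*

*Proof.* The first inequality is symmetrization, applied to the empirical mean. For the second we may assume $n\ge2$. Write $R_\mu(a)=\mathbb E_{\mu^m}f_a$ and fix tasks $\mu_0,\dots,\mu_n$. Let the environment $\rho_\sigma$ choose $l$ uniformly from $\{1,\dots,n\}$ and return $\mu_l$ if $\sigma_l=1$, and $\mu_0$ otherwise.

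Let $I$ be the set of indices not chosen by any of the $n$ clients. Condition on the chosen indices, their signs, the data and $\hat R$. The signs in $I$ remain uniform, and

$$R_{\rho_\sigma}(a)-\hat R(a)=c(a)+\frac1{2n}\sum_{l\in I}\sigma_l\big(R_{\mu_l}(a)-R_{\mu_0}(a)\big)$$

with $c(a)$ fixed. By symmetry and convexity, omitting $c(a)$ does not increase the expected supremum of the absolute value. Each index lies in $I$ with probability $(1-1/n)^n\ge1/4$. Jensen's inequality therefore gives

$$\mathbb E\sup_a\frac1n\sum_l\sigma_lR_{\mu_l}(a)\le8\Delta_n+n^{-1/2}.\tag{4}$$

For a data set $s$ and a nonempty $S\subseteq\{1,\dots,m\}$, let $\mu(s,S)$ be the empirical distribution of the pairs with index in $S$. Since $f_a$ is symmetric, inclusion–exclusion gives

$$f_a(s)=\frac1{m!}\sum_S(-1)^{m-|S|}\,|S|^m\,R_{\mu(s,S)}(a).$$

The absolute values of the coefficients sum to at most $(2e)^m$. Apply (4) for each $S$. ∎

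### 3.3 Reducing the dimension

For finite-dimensional subspaces $S,Y,E$, say that $S$ *$c$-dominates $Y$ at $E$* if

$$\operatorname{dist}(e,S)\le c\operatorname{dist}(e,Y)\qquad\text{for all }e\in E.$$

**Lemma 2.** *Let $\dim E\le q$, let $Y_0,\dots,Y_k$ be finite-dimensional subspaces, and put $S_j=\sum_{i\ne j}Y_i$. There are at most $2q$ indices $j$ for which $S_j$ does not $3$-dominate $Y_j$ at $E$.*

*Proof.* Let $J$ be the set of these indices. For $j\in J$ choose $e_j\in E$ and $y_j\in Y_j$ with $\operatorname{dist}(e_j,S_j)=1$ and $\|y_j-e_j\|\le1/3$. Let $u_j$ be a unit vector orthogonal to $S_j$ with $\langle u_j,e_j\rangle=1$.

The matrix $M=(\langle u_i,y_j\rangle)_{i,j\in J}$ is diagonal, with diagonal entries at least $2/3$. It is the sum of $M_1=(\langle u_i,e_j\rangle)$, of rank at most $q$, and $M_2=(\langle u_i,y_j-e_j\rangle)$. The latter is a product of two operators with Hilbert–Schmidt norms at most $\sqrt{|J|}$ and $\sqrt{|J|}/3$, so its trace norm is at most $|J|/3$. If $\Pi$ projects onto $\ker M_1$, then

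$$\tfrac23(|J|-q)\le\operatorname{tr}(M\Pi)=\operatorname{tr}(M_2\Pi)\le\tfrac13|J|.$$

Hence $|J|\le2q$. ∎

**Theorem 5.** *Let $Q$ be a random projection of rank at most $q$ taking finitely many values. Let $b\ge1$ and $\epsilon,\eta\in(0,1]$. There is a projection $P$ of rank at most*

$$\frac{16q^2b}{\epsilon^2}+\frac{81qb}{\epsilon\eta^2}$$

*with the following property. For every isometry $B$ from a space of dimension at most $b$ into $H$, $QB$ is $\eta$-close to $QPB$ with probability at least $1-2\epsilon$.*

*Proof.* In this proof, domination always refers to $E=\operatorname{ran}Q$.

*Step 1.* Put $k=\lfloor4q/\epsilon\rfloor$. We find a subspace $S$ of dimension at most $bk^2$ such that

$$\Pr\{S\text{ 9-dominates }Y\}\ge1-\epsilon\qquad\text{whenever }\dim Y\le b.\tag{5}$$

Let $H_0$ be the finite-dimensional span of all possible ranges of $Q$. Replacing $Y$ by $P_{H_0}Y$ does not increase its distance to any point of $H_0$, so we may work inside $H_0$. There the projections of rank at most $bk^2$ form a compact set, and for each $Y$ condition (5) is closed in $P_S$. It therefore suffices to satisfy (5) for a finite family $\mathcal Y$ of subspaces.

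Take any distribution on $\mathcal Y$, and let $Y_0,\dots,Y_k$ be independent draws from it, independent also of $Q$. By Lemma 2 and exchangeability, $Y_1+\dots+Y_k$ fails to $3$-dominate $Y_0$ with probability at most $2q/(k+1)\le\epsilon/2$. The minimax theorem for finite games now yields a random sum $S'$ of $k$ members of $\mathcal Y$, independent of $Q$, with

$$\Pr\{S'\text{ does not 3-dominate }Y\}\le\epsilon/2\qquad\text{for every }Y\in\mathcal Y.$$

Apply Lemma 2 again, this time to $S'$ and $k$ independent copies of it. The sum of the copies fails to $3$-dominate $S'$ with probability at most $\epsilon/2$. Fix a value $S$ of this sum for which the failure probability over $(S',Q)$ is at most $\epsilon/2$. If $S$ $3$-dominates $S'$ and $S'$ $3$-dominates $Y$, then $S$ $9$-dominates $Y$. This proves (5).

*Step 2.* Let $Q'$ be the random projection onto $(\operatorname{ran}Q+S)\ominus S$. Its rank is at most $q$. Put $\kappa=\epsilon\eta^2/(81b)$. Let $P$ project onto the span of $S$ and of the eigenvectors of $\mathbb EQ'$ with eigenvalue above $\kappa$. There are at most $q/\kappa$ such eigenvalues, so $P$ has the stated rank.

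Fix $B$, put $Y=\operatorname{ran}(PB)$, and let $\Pi$ project onto $\operatorname{ran}((I-P)B)$. Then

$$\mathbb E\|Q'\Pi\|^2\le\operatorname{tr}(\Pi\,\mathbb EQ')\le b\kappa.$$

By Markov's inequality and (5), with probability at least $1-2\epsilon$ we have $\|Q'\Pi\|\le\eta/9$ and $S$ $9$-dominates $Y$. Let $e\in\operatorname{ran}Q$ and $w\in\operatorname{ran}\Pi$. Since $e=P_Se+Q'e$ and $w\perp S$, on this event

$$|\langle e,w\rangle|=|\langle Q'e,Q'w\rangle|\le\operatorname{dist}(e,S)\,\frac\eta9\|w\|\le\eta\operatorname{dist}(e,Y)\|w\|.$$

Lemma 1 completes the proof. ∎

We also need to pass to a limit. Weak convergence alone does not imply closeness in the sense of (1), but $m+1$ successive weak limits suffice.

**Lemma 3.** *Let $(P_\alpha)$ be a net of projections of rank at most $d$. There are a subnet and a projection $P$ of rank at most $(m+1)d$ such that, for every $V\in\mathcal V$ and $\eta>0$, $P_\alpha V$ is eventually $\eta$-close to $P_\alpha PV$.*

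*Proof.* Put $H_0=\{0\}$. Given $H_i$, let $Q_{i,\alpha}$ project onto $(\operatorname{ran}P_\alpha+H_i)\ominus H_i$. Pass to a subnet along which $Q_{i,\alpha}$ converges in the weak operator topology, say to $A_i$. Then $0\preceq A_i\preceq I$ and $\operatorname{rank}A_i\le d$. Put $H_{i+1}=H_i+\operatorname{ran}A_i$. Let $P$ project onto $H_{m+1}$.

Fix $V$ and put $Y=\operatorname{ran}(PV)$. As $\dim Y\le m$, there is $i\le m$ with $Y\cap H_i=Y\cap H_{i+1}$. It follows that $Y'=(Y+H_i)\ominus H_i$ meets $\operatorname{ran}A_i$ only in $0$. So $\langle A_iy,y\rangle<1$ for all unit vectors $y\in Y'$. Since $Y'$ is finite-dimensional, there is $c<1$ such that eventually $\|Q_{i,\alpha}P_{Y'}\|\le c$. For $e\in\operatorname{ran}P_\alpha$ we then have

$$\operatorname{dist}(e,Y)\ge\operatorname{dist}(e,Y+H_i)=\operatorname{dist}(Q_{i,\alpha}e,Y')\ge\sqrt{1-c^2}\,\|Q_{i,\alpha}e\|.$$

Let $w$ be a unit vector in $\operatorname{ran}((I-P)V)$. It is orthogonal to $H_{i+1}$, so

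$$|\langle e,w\rangle|\le\|Q_{i,\alpha}e\|\,\|Q_{i,\alpha}w\|\qquad\text{and}\qquad\|Q_{i,\alpha}w\|^2\to\langle A_iw,w\rangle=0.$$

The convergence is uniform in $w$, by finite dimensionality. Apply Lemma 1. ∎

## 4 Proof of Theorem 2

### 4.1 From rotations to contractions

For $f\in\mathcal F$ and $Z\in\mathcal C$ define

$$f^+(\theta,Z)=\inf_F\sup_Vf(\theta,V),\qquad f^-(\theta,Z)=\sup_F\inf_Vf(\theta,V).$$

Here $F$ ranges over the finite-dimensional subspaces containing $\operatorname{ran}Z$, and $V$ over the $F$-dilations of $Z$. By (O2), $f^-\le f^+$. Put $\bar f=(f^++f^-)/2$. An isometry is its own only dilation, so $\bar f$ extends $f$. Define the enlarged class on $\Theta\times\mathcal C$ by

$$\bar{\mathcal F}=\left\{(\theta,Z)\mapsto\bar f(\theta,AZ):\ f\in\mathcal F,\ A\text{ a contraction on }H\right\}.$$

**Lemma 4.** *Let $\mathcal F$ be invariant. For every $n$ and every $f\in\mathcal F$:*

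*(i) $f^+-f^-\le2r_n$.*

*(ii) $r_n(\bar{\mathcal F})\le2r_n$.*

*(iii) $\bar f$ is $\big(\tfrac1{2\sqrt n},4r_n\big)$-stable.*

*Proof.* (i) Fix $\theta$, $Z$ and $\delta>0$. Choose $V_1^+,V_1^-,\dots,V_n^+,V_n^-$ successively. Each is an $F$-dilation of $Z$, where $F$ is spanned by the ranges of $Z$ and of its predecessors. We can choose them so that

$$f(\theta,V_l^+)\ge f^+(\theta,Z)-\delta,\qquad f(\theta,V_l^-)\le f^-(\theta,Z)+\delta.$$

Any two members $V,V'$ at different places in this list satisfy $V^*V'=Z^*Z$. By (O1), for every $\sigma$ there is a rotation that maps $V_l^+$ to $V_l^{\sigma_l}$ for all $l$. Now use invariance and (2), and let $\delta\to0$.

(ii) Fix points $(\theta_l,Z_l)$ for $l\le n$. Let $F_0$ be spanned by the ranges of the $Z_l$, and fix $F_0$-dilations $V_l$ of the $Z_l$. Let $X$ be spanned by the ranges of the $V_l$.

Given $f$, $A$ and $\delta>0$, let $A'$ be the restriction of $AP_{F_0}$ to $X$, so that $A'V_l=AZ_l$. By (i) there is a finite-dimensional $F\supseteq\operatorname{ran}A'$ such that, for each $l$, every $F$-dilation $V$ of $AZ_l$ satisfies

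$$|f(\theta_l,V)-\bar f(\theta_l,AZ_l)|\le r_n+\delta.$$

Extend an $F$-dilation of $A'$ to a rotation $U$. Then $UV_l$ is an $F$-dilation of $AZ_l$. So every vector of values of $\bar{\mathcal F}$ on the points $(\theta_l,Z_l)$ lies within $r_n+\delta$, coordinatewise, of a vector of values of $\mathcal F$ on the fixed points $(\theta_l,V_l)$. This proves (ii).

(iii) Let $Z'=Z+(I-ZZ^*)^{1/2}K(I-Z^*Z)^{1/2}$ with $\|K\|^2\le1/(4n)$. Take $\iota_0,\dots,\iota_n\in\mathcal V$ with mutually orthogonal ranges. Put

$$S_\pm=\big((I\pm Z^*Z)/2\big)^{1/2},\qquad V_l=\iota_0S_++\iota_lS_-\in\mathcal V.$$

For $J\subseteq\{1,\dots,n\}$ define

$$A_J=ZS_+^{-1}\iota_0^*+\sqrt2\,(I-ZZ^*)^{1/2}K\sum_{l\in J}\iota_l^*.$$

Then $A_JV_l=Z'$ for $l\in J$, and $A_JV_l=Z$ otherwise. Moreover

$$A_JA_J^*\preceq2ZZ^*(I+ZZ^*)^{-1}+\tfrac12(I-ZZ^*)\preceq I,$$

because $2t/(1+t)+(1-t)/2\le1$ on $[0,1]$. So $\bar{\mathcal F}$ realizes every choice between $\bar f(\theta,Z)$ and $\bar f(\theta,Z')$ on the points $(\theta,V_l)$. By (2) and (ii), these two values differ by at most $4r_n$. ∎

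### 4.2 From a bound to a factorization

*Proof of Theorem 2 (i).* Fix $f\in\mathcal F$, put $\eta=1/(2\sqrt n)$, and let $\mathcal S\subseteq\Theta\times\mathcal V$ be finite and nonempty.

Take any distribution on $\mathcal S$ and draw $n$ points $(\theta_l,V_l)$ from it. Let $Q$ project onto the span of the ranges of the $V_l$. The function $\bar f(\cdot,Q\cdot)$ belongs to $\bar{\mathcal F}$ and agrees with $f$ on the sample. By (3) and Lemma 4 (ii), there is a sample for which its mean absolute deviation from $f$ is at most $4\epsilon$.

There are only finitely many samples. By the minimax theorem, there is a random projection $Q$ of rank at most $nm$, taking finitely many values, with

$$\mathbb E_Q\left|f(\theta,V)-\bar f(\theta,QV)\right|\le4\epsilon\qquad\text{for all }(\theta,V)\in\mathcal S.$$

Apply Theorem 5 with $q=nm$ and $b=m$. It gives a projection $P_{\mathcal S}$ of rank at most

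$$\frac{16m^3n^2}{\epsilon^2}+\frac{324m^2n^2}{\epsilon}\le\frac{340m^3n^2}{\epsilon^2}.$$

By Lemma 4 (iii), $\mathbb E_Q|\bar f(\theta,QV)-\bar f(\theta,QP_{\mathcal S}V)|\le4\epsilon+2\epsilon$. Put $\psi_{\mathcal S}(\theta,Z)=\mathbb E_Q\bar f(\theta,QZ)$. This function is $(\eta,4\epsilon)$-stable by (O3), and

$$|f(\theta,V)-\psi_{\mathcal S}(\theta,P_{\mathcal S}V)|\le10\epsilon\qquad\text{on }\mathcal S.\tag{6}$$

Order the finite sets $\mathcal S$ by inclusion and apply Lemma 3 to the net $(P_{\mathcal S})$. We obtain a projection $P$ of rank at most $680\,m^4n^2/\epsilon^2$.

Suppose that $V,V'\in\mathcal V$ satisfy $PV=PV'$. Far enough along the subnet, $\mathcal S$ contains $(\theta,V)$ and $(\theta,V')$, and both $P_{\mathcal S}V$ and $P_{\mathcal S}V'$ are $\eta$-close to $P_{\mathcal S}PV$. By (6) and stability, $f(\theta,V)$ and $f(\theta,V')$ both lie within $14\epsilon$ of $\psi_{\mathcal S}(\theta,P_{\mathcal S}PV)$. Therefore

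$$|f(\theta,V)-f(\theta,V')|\le28\epsilon\qquad\text{whenever }PV=PV'.\tag{7}$$

By its definition, $\bar f(\theta,PV)$ lies between the infimum and the supremum of $f(\theta,V')$ over these $V'$. Hence

$$|f(\theta,V)-\bar f(\theta,PV)|\le28\epsilon\qquad\text{for all }\theta,V.\tag{8}$$

By Lemma 4 (iii) we may take $\phi=\bar f$. ∎

Inequality (7), and with it (8), remains true if the range of $P$ is enlarged.

*Proof of Theorem 1.* By Proposition 1, the above applies with

$$\epsilon=\min\left\{1,\ 8(2e)^m(\Delta_n+n^{-1/2})\right\}\ge n^{-1/2}.$$

This gives $P$ of the stated rank.

The algorithm $a'$ puts its $m$ inputs in random order. From their Gramian and features alone it constructs, by a fixed rule, inputs $\mathbf x'$ with the same Gramian and features. It restores the original order and runs $a$ on $\mathbf x'$.

Under $\mu^m$ the data set $(\mathbf x',\mathbf y)$ is exchangeable, so $R_\mu(a')=\mathbb Ef_a(\mathbf x',\mathbf y)$. By (O1), $\mathbf x'=U\mathbf x$ for a rotation that fixes $\operatorname{ran}P$ pointwise. So (7) gives $|f_a(\mathbf x',\mathbf y)-f_a(\mathbf x,\mathbf y)|\le28\epsilon$, and $C_m=224(2e)^m$ will do. ∎

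### 4.3 From a factorization to a bound

*Proof of Theorem 2 (ii).* Fix points $(\theta_l,V_l)$ for $l\le n$. Apply Theorem 5 to $Q=V_lV_l^*$ with $l$ uniform, $q=m$ and $b=d$. We obtain a projection $P$ of rank at most $p-m$. (If $d=0$, take $P=0$.) Fix an isometry $\iota:\mathbb R^m\to\ker P$ and put

$$V_l'=PV_l+\iota(I-V_l^*PV_l)^{1/2}.$$

These isometries have their ranges in $H_0=\operatorname{ran}P+\operatorname{ran}\iota$, whose dimension is at most $p$.

Now let $f\in\mathcal F$ have projection $P_f=BB^*$, with $B$ an isometry, and stable function $\phi$. For all but $2\epsilon n$ indices $l$, $V_lV_l^*B$ is $\eta$-close to $V_lV_l^*PB$. Multiply on the left by $V_l^*$, take adjoints, and multiply on the left by $B$. By (O3), $P_fV_l$ is $\eta$-close to $P_fPV_l$ for these indices.

Choose an isometry $\iota'$ from the domain of $B$ into $H_0^\perp$, and put $B'=PB+\iota'(I-B^*PB)^{1/2}$. Then $B'$ is an isometry and $B'^*V_l'=B^*PV_l$. Let $U$ be a rotation with $UB'=B$. Then $P_fUV_l'=P_fPV_l$ for all $l$.

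For the good indices, the factorization and stability give $|f(\theta_l,V_l)-f(\theta_l,UV_l')|\le3\epsilon$. Hence

$$\frac1n\sum_l|f(\theta_l,V_l)-f(\theta_l,UV_l')|\le5\epsilon.$$

The function $f(\cdot,U\cdot)$ belongs to $\mathcal F$, and the points $(\theta_l,V_l')$ do not depend on $f$. So $r_n\le r_n^{(p)}+5\epsilon$. ∎

## 5 Applications

### 5.1 Regularized least squares regression

The minimal value of the regularized least squares objective is [18, section 5]

$$\xi(\mathbf x,\mathbf y)=\min_w\Big(\frac1m\sum_i(\langle w,x_i\rangle-y_i)^2+\|w\|^2\Big)=\big\langle(G+mI)^{-1}\mathbf y,\mathbf y\big\rangle\in[0,1].$$

Suppose that the regularization parameter $\lambda>0$ is learned without restriction, together with a projection $P$ of rank $d\ge1$. We may keep the range of $P$ or discard it:

$$\mathcal F_{\rm keep}=\{\xi(\lambda^{-1/2}P\mathbf x,\mathbf y)\}_{\lambda,P},\qquad\mathcal F_{\rm discard}=\{\xi(\lambda^{-1/2}(I-P)\mathbf x,\mathbf y)\}_{\lambda,P}.$$

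Neither class is equicontinuous, and the feature maps of the second are not compact. Condition (1) tells them apart.

**Proposition 2.** *For every $n$,*

$$r_n(\mathcal F_{\rm keep})\ge\frac14,\qquad r_n(\mathcal F_{\rm discard})\le C\left(\frac{m^2d^2\ln(2m)}n\right)^{1/5}.$$

*Proof.* For the first class take $G=I$, $\mathbf y=(1,\dots,1)$ and a unit vector $u\in\operatorname{ran}P$. The contraction $Z'=\eta\,u\mathbf y^*/\sqrt m$ is $\eta$-close to $0$. We have $\bar f(\theta,0)=1$, while $\bar f(\theta,Z')=m/(m+\eta^2/\lambda)$ tends to $0$ with $\lambda$. Apply Lemma 4 (iii).

The members of the second class equal $\phi(\theta,PV)$, where

$$\phi(\theta,Z)=\Big\langle\big(\lambda^{-1}G^{1/2}(I-Z^*Z)G^{1/2}+mI\big)^{-1}\mathbf y,\mathbf y\Big\rangle.$$

Let $Z'$ be $\eta$-close to $Z$ with $\eta\le1/3$, and put $R=(I-Z^*Z)^{1/2}$. From (O3) and the identity $Z^*(I-ZZ^*)^{1/2}=RZ^*$ we get

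$$Z'^*Z'-Z^*Z=R\big(Z^*K+K^*Z+K^*(I-ZZ^*)K\big)R.$$

So $(1-3\eta)R^2\preceq I-Z'^*Z'\preceq(1+3\eta)R^2$. Inversion reverses the operator order, and $\phi\le1$. It follows that $\phi$ is $(\eta,3\eta)$-stable, whatever the value of $\lambda$.

On a $p$-dimensional subspace, the condition $f(s)>t$ is a polynomial inequality of degree $O(m)$ in $pd+1$ parameters. So the pseudo-dimension is $O(pd\ln(2m))$ [4, chapter 8], and $r_n^{(p)}\le C\sqrt{pd\ln(2m)/n}$ [25]. Theorem 2 (ii) with $\eta=\epsilon/3$ gives

$$r_n\le Cmd\sqrt{\frac{\ln(2m)}{n\epsilon^3}}+5\epsilon.$$

Optimize over $\epsilon$. ∎

In particular, Theorem 2 (i) would be false if (1) were replaced by closeness in norm.

### 5.2 Proof of Theorem 3

Since $r_n\to0$, Lemma 4 (i) gives $f^+=f^-$. So $f_\tau(\theta,V)$ exists and equals $\bar f(\theta,\sqrt{1-\tau}\,V)$.

Consider triples $(\theta_l,Z_l,Z_l')$ with $\|Z_l\|^2,\|Z_l'\|^2\le1-\tau$. Write $W_l=Z_l'-Z_l$ and $\delta_l=|\bar f(\theta_l,Z_l')-\bar f(\theta_l,Z_l)|$. We claim that for any $n$ triples

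$$\Big\|\sum_lW_lW_l^*\Big\|\le\frac{\tau^2}4\quad\Longrightarrow\quad\sum_l\delta_l\le4\Lambda\sqrt n.\tag{9}$$

Let $F$ be spanned by the ranges of the $Z_l$. Take $\iota_l\in\mathcal V$ with ranges orthogonal to each other and to $F$. Put $s^2=1-\tau/2$ and $t^2=\tau/2$. The operators $s^{-1}Z_l+t\iota_l$ are contractions. Under the hypothesis of (9), so is

$$A_J=sP_F+t^{-1}\sum_{l\in J}W_l\iota_l^*$$

for every $J$. It maps $s^{-1}Z_l+t\iota_l$ to $Z_l'$ if $l\in J$, and to $Z_l$ otherwise. So (9) follows from (2) and Lemma 4 (ii).

Next take finitely many triples with $\delta_j>0$, and weights $c_j>0$ scaled so that $\|\sum_jc_jW_jW_j^*\|=\tau^2/4$. Divide the segment from $Z_j$ to $Z_j'$ into $k_j=\lceil N\delta_j\rceil$ equal pieces. On one of them $\bar f$ changes by at least $\delta_j/k_j$. Repeat this piece $n_j=\lfloor c_jk_j^2\rfloor$ times. The resulting family satisfies the hypothesis of (9), so

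$$\sum_j\frac{n_j\delta_j}{k_j}\le4\Lambda\Big(\sum_jn_j\Big)^{1/2}.$$

Divide by $N$ and let $N\to\infty$ to get $\sum_jc_j\delta_j^2\le16\Lambda^2$. By homogeneity, all nonnegative weights satisfy

$$\sum_jc_j\delta_j^2\le\frac{64\Lambda^2}{\tau^2}\Big\|\sum_jc_jW_jW_j^*\Big\|=\max_{D\in\mathcal D}\sum_jc_j\operatorname{tr}(DW_jW_j^*),$$

where $\mathcal D=\{D\succeq0:\operatorname{tr}D\le64\Lambda^2/\tau^2\}$.

The set $\mathcal D$ is convex and weak\* compact in the dual of the compact operators, and each map $D\mapsto\operatorname{tr}(DW_jW_j^*)$ is weak\* continuous. By the minimax theorem, some $D\in\mathcal D$ satisfies $\delta_j^2\le\operatorname{tr}(DW_jW_j^*)$ for all $j$ in the finite family. By compactness, one $D$ serves all triples. Take $T=D^{1/2}$. ∎

### 5.3 Proof of Theorem 4

We construct a finite set of experts. Each expert outputs at time $t$ a number in $[0,1]$ that depends only on $s_1,\dots,s_t$. For every $f\in\mathcal F$ and every sequence, one expert will track the values $f(s_t)$.

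*Discretization.* Give $\Theta\times\mathcal C$ the distance

$$\|G^{1/2}-G'^{1/2}\|+\|\mathbf y-\mathbf y'\|+\|Z-Z'\|.$$

Suppose that two points have distance $\delta\le1$. Positive operators satisfy $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$, so dilations formed with the same $\iota$ differ by at most $\delta+\sqrt{2\delta}$. As $\|G\|\le m$, the values of $\bar f$ differ by at most $4L\sqrt{m\delta}$. This is at most $\epsilon$ when $\delta\le\tau:=\epsilon^2/(16mL^2)$.

Let $d$ be as in Theorem 2 (i), put $\eta=1/(2\sqrt n)$, and identify $\mathbb R^d$ with a fixed subspace of $H$. Let $\mathcal N$ be a $\tau/3$-net of the points $(\theta,Z)$ with $\operatorname{ran}Z\subseteq\mathbb R^d$. We can arrange $\ln|\mathcal N|\le Cm(m+d)\ln(m/\tau)$.

Partition $[0,1]^n$ into at most $(2/\epsilon)^n$ cubes of side at most $\epsilon$. For each sample in $\mathcal N^n$ and each cube, choose one member of $\bar{\mathcal F}$ whose values on the sample lie in the cube, if there is one. The resulting set $\mathcal G$ has $\ln|\mathcal G|\le n\ln(2|\mathcal N|/\epsilon)$. By (3) and Lemma 4 (ii), for every $\phi\in\bar{\mathcal F}$ and every distribution on $\mathcal N$, some $g\in\mathcal G$ has $\mathbb E|g-\phi|\le5\epsilon$.

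*Selected rounds.* Fix $f$ and a sequence $s_t=(\theta_t,V_t)$. By (8) there is an isometry $B:\mathbb R^d\to H$ such that $f(\theta,V)$ is within $28\epsilon$ of $\phi(\theta,B^*V)$, where $\phi(\theta,Z)=\bar f(\theta,BZ)$. Put $\tilde B=(1-\tau)B$.

We select rounds inductively. Let $P_t$ project onto the span of the ranges of the previously selected $V_j$, and put

$$Z_t=\tilde B^*P_tV_t,\qquad M_t=I-\tilde B^*P_t\tilde B\succeq\tau I.$$

Select round $t$ if $\tilde B^*V_t$ is not $\eta$-close to $Z_t$. In that case (1) fails for some $u,v$. Its right side is at least $\eta^2\langle M_tu,u\rangle\|(I-P_t)V_tv\|^2$, so

$$\langle\tilde Bu,(I-P_t)V_tv\rangle^2>\eta^2\langle M_tu,u\rangle\,\|(I-P_t)V_tv\|^2.$$

Let $w$ be the unit vector in the direction of $(I-P_t)V_tv$, and put $z=\tilde B^*w$. By the Cauchy–Schwarz inequality, $\langle M_t^{-1}z,z\rangle>\eta^2$. Since $M_{t+1}\preceq M_t-zz^*$, we get $\det M_{t+1}\le(1-\eta^2)\det M_t$. So at most $k=\lceil4nd\ln(1/\tau)\rceil$ rounds are selected.

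*Experts.* Let $b_1,b_2,\dots$ be the Gram–Schmidt basis of the selected columns, in order of arrival. An expert is specified by three items:

- a set of at most $k$ selected rounds;
- a $\tau/3$-approximation, from a fixed net, of the $d\times km$ contraction with columns $\tilde B^*b_j$, padded with zeros;
- a function $g\in\mathcal G$.

From the first two items and $s_1,\dots,s_t$, the expert computes $Z_t$ to within $\tau/3$. It rounds the resulting pair to the nearest point of $\mathcal N$, which lies within $\tau$ of $(\theta_t,Z_t)$, and evaluates $g$ there.

On an unselected round, the factorization costs $28\epsilon$, the passage to $\tilde B$ costs $\epsilon$, stability costs $4\epsilon$ and rounding costs $\epsilon$. A suitable $g$ costs a further $5\epsilon$ on average. So some expert has mean absolute error at most $39\epsilon+k/N$.

The number of experts is at most $M=(N+1)^k(9/\tau)^{dkm}|\mathcal G|$. The Azuma–Hoeffding maximal inequality gives

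$$\tilde r_N\le39\epsilon+\frac kN+\sqrt{\frac{2\ln M}N}.$$

Substituting the values of $d$, $\tau$ and $k$ proves the theorem. ∎

## 6 Related work

### 6.1 Bounds for learning to learn

Baxter [5] introduced environments and gave bounds in terms of covering numbers, which for linear features grow with the dimension. Maurer [18] removed this dependence for kernel stable algorithms. Later work treats more general representations [19], incremental algorithms [9], and sharp rates for a shared subspace under distributional assumptions [23, 7]. These papers start from an architecture and derive a bound. Theorem 2 (i) starts from a bound and derives the architecture.

Aliakbarpour et al. [1] and Alon et al. [3] give combinatorial conditions for meta-learning over abstract families. The condition $r_n\to0$ is itself equivalent to finiteness of all fat-shattering dimensions [2]. These criteria do not describe the individual members of a class. To our knowledge, no structural characterization of dimension-free invariant classes was known, even for $m=1$.

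### 6.2 Norm-based bounds and invariance

The closest results concern particular models. Golowich, Rakhlin and Shamir [12] prove size-independent bounds for networks under Frobenius norm constraints. Vardi, Shamir and Srebro [26] show that a spectral norm constraint alone does not suffice for ReLU networks. Magen and Shamir [17] study Lipschitz functions of norm-bounded linear maps. Low-rank approximation, and shattering by points with private orthogonal components, are tools in this literature. The constructions in Lemma 4 (iii) and in (9) are of the second kind.

Rotation invariance has also been used to prove lower bounds on specific problems [21, 27, 16, 11]. Here it is used to describe every class that escapes such lower bounds.

### 6.3 Methods and limitations

Dilations go back to Halmos [13]. That the contractions form a natural completion of the unitary group is known in topological dynamics [24].

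The minimax step in section 4.2 follows the sample compression argument of Moran and Yehudayoff [20]. Their way of removing the randomness uses the dual dimension, which can be exponentially large, and Theorem 5 replaces it. The use of transitivity in Step 1 of that theorem is related to the rounding of stable lotteries by Jiang, Munagala and Wang [14].

The end of section 5.2 is Pietsch's domination argument, which Farmer and Johnson [10] extended to Lipschitz maps. In section 5.3, the determinant potential is familiar from online row sampling [8], and experts indexed by selected rounds appear in [6].

We do not claim optimal exponents. The functions $\|Px\|^2$ show that the rank in Theorem 2 (i) must grow at least linearly in $n$ for fixed small $\epsilon$, whereas our bound is quadratic. The constant in Theorem 1 is exponential in $m$, although the parameters in Theorem 2 are polynomial. Finally, the results concern bounds that are uniform over a family and over all environments, and they make no claim about computation.

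## Appendix: Glossary of notation

| Notation | Description | Section |
|---|---|---|
| $f_a$, $R_\rho(a)$ | symmetrized test loss and transfer risk of algorithm $a$ | 1 |
| $\Delta_n$ | best uniform error in estimating the transfer risk | 1 |
| $\theta=(G,\mathbf y)\in\Theta$ | Gramian and outputs of a data set | 2.1 |
| $V$ | isometry with $\mathbf x=VG^{1/2}$ | 2.1 |
| $\mathcal V$, $\mathcal C$ | isometries and contractions $\mathbb R^m\to H$ | 2.1 |
| $r_n$, $r_n^{(p)}$ | worst-case Rademacher average in $H$ and in dimension $p$ | 2.1 |
| $\eta$-close, $(\eta,\epsilon)$-stable | Definition 1 | 2.2 |
| $(d,\eta,\epsilon)$-factorization | Definition 2 | 2.2 |
| $f_\tau$ | $f$ under high-dimensional input noise | 2.4 |
| $\tilde r_N$ | sequential Rademacher average | 2.5 |
| $F$-dilation of $A$ | isometry $J$ with $P_FJ=A$ | 3.1 |
| $c$-domination | comparison of distances to two subspaces | 3.3 |
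| $\bar f$, $\bar{\mathcal F}$ | extension to contractions, enlarged class | 4.1 |
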